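\documentclass{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm,bm,mathtools}

\theoremstyle{plain}
\newtheorem{theorem}{Theorem}
\newtheorem{proposition}{Proposition}
\theoremstyle{definition}
\newtheorem{definition}{Definition}
\theoremstyle{remark}
\newtheorem{remark}{Remark}

\newcommand{\x}{{\bm x}}
\newcommand{\y}{{\bm y}}
\newcommand{\z}{{\bm z}}
\newcommand{\X}{{\bm X}}
\newcommand{\Y}{{\bm Y}}
\newcommand{\bt}{{\bm t}}
\newcommand{\PP}{\mathbb{P}}
\newcommand{\EE}{\mathbb{E}}
\newcommand{\G}{\mathcal{G}^\alpha}
\newcommand{\Q}{\mathcal{Q}}
\newcommand{\cS}{\mathcal{S}}
\newcommand{\ind}{\mathrm{ind}}
\newcommand{\iid}{\mathrm{iid}}
\newcommand{\mrg}{\mathrm{mrg}}

\title{On the Optimality of Gaffke's Bound Without a Prescribed Order}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
Consider a lower confidence bound (LCB) on the maximum marginal mean of $n$ nonnegative observations. Bissias and Learned-Miller showed that Gaffke's bound is optimal among the valid LCBs that order samples as it does. We replace this order condition by permutation symmetry. First, we show that an independent sample with a common mean is, up to rearrangement, an exact mixture of laws that randomly merge two lists. On the resulting model, which contains all product laws, a symmetric statistic is a valid LCB if and only if it nowhere exceeds Gaffke's bound. Second, for the product model itself and for the i.i.d.\ model, we determine exactly the samples at which a valid symmetric bound dominating Gaffke's can be strictly larger, for every $n$ and every confidence level. In the i.i.d.\ model these are the samples with at least two distinct positive entries. In each model, a single valid bound is strictly larger at all such samples.
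\end{abstract}

\section{Introduction}

We study the optimality of Gaffke's lower confidence bound~\cite{gaffke} when competing bounds may order the samples differently. Bissias and Learned-Miller~\cite{blm} proved that, over product laws, it is the Buehler bound~\cite{buehler} for its own order. Their argument uses only validity and the values at homogeneous samples, so it applies equally to the much weaker bound $\alpha^{1/n}\min_i x_i$. We require of a competitor only that it be symmetric, as is every bound consistent with Gaffke's order, and we prove two results.

The first, Theorem~\ref{thm:greatest}, singles out Gaffke's bound. On an explicit model containing all product laws, it is the greatest valid symmetric bound, and so it is the maximum of the Buehler bounds over all symmetric orders. The main theorem of~\cite{blm} follows from the case of homogeneous samples. A larger model admits fewer competitors, so we also settle what happens in the original models. The second result, Theorem~\ref{thm:rigid}, shows that over product laws a symmetric bound dominating Gaffke's must agree with it at two kinds of samples: those with no entry below Gaffke's bound, and those whose entries all equal zero, Gaffke's bound, or the sample maximum. Over i.i.d.\ laws, agreement is forced at the samples whose entries all equal zero or the sample maximum. In each model there is one valid bound that is strictly larger at every other sample.

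The closest work on the second question is that of Ming et al.~\cite{ming}, who proved that Gaffke's p-value is inadmissible over product laws. For $n=2$ they found its unique admissible dominator, which covers the product-law part of Theorem~\ref{thm:rigid} in that dimension. For $n\ge3$ they built a symmetric improvement from a single cap at level $1/40$, and gave an abstract procedure for completing it to an admissible rule. Their point-mass bound rules out improvement at the first of our two kinds of samples. To our knowledge, the set of improvable samples had not been determined for $n\ge3$, or in the i.i.d.\ model. Asymptotic optimality results for this problem appear in~\cite{ming} and in Zhu and Duchi~\cite{zhu}. Our statements are for fixed $n$.

Both results rest on the decomposition in Theorem~\ref{thm:rep}. Its method comes from the proof of Gaffke's conjecture by Vlassis and Thomas~\cite{vt}, who reduce to two-point marginals and insert the variables one at a time into a random chain, using a likelihood-ratio comparison. Their chain measures dominate the product law. We use different chain measures and obtain an identity, which yields the larger model and lets us account for all of the slack in their inequality. The merging process behind these measures is the gladiator game of Kaminsky, Luks and Nelson~\cite{kln}, who also gave its representation by exponential variables; see also~\cite{rsy}. It is closely related to Varsi's recursion for the volume of a sliced simplex~\cite{varsi}.

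\section{Preliminaries}

Fix $n\ge2$ and $\alpha\in(0,1)$, and let $\Omega\coloneqq\mathbb{R}_+^n$. For a law $Q$ on $\Omega$ put $\mu_{\max}[Q]\coloneqq\max_i\EE_Q[X_i]$. The classes of product laws and of i.i.d.\ laws are $\Q_\ind$ and $\Q_\iid$. We write $x_{(1)}\le\dots\le x_{(n)}$ for the ordered entries of $\x$, and $\x\preceq\z$ when $x_{(i)}\le z_{(i)}$ for all $i$. The set of rearrangements of $\x$ is $O(\x)$. Distances are in the supremum norm.

\begin{definition}
A \emph{statistic} is a Borel function $\psi:\Omega\to[-\infty,\infty]$. It is \emph{$\Q$-valid} if $Q[\psi(\X)>\mu_{\max}[Q]]\le\alpha$ for all $Q\in\Q$. It is \emph{symmetric} if it is constant on each $O(\x)$.
\end{definition}

\begin{definition}
Let $D$ be a total preorder on $\Omega$ whose upper sets $\Omega(\x,D)\coloneqq\{\y:\x\lesssim_D\y\}$ are measurable. Its \emph{Buehler bound} over $\Q$ is
\[
\mathcal{N}^\alpha(\x;\Q,D)\coloneqq\inf\{\mu_{\max}[Q]:Q\in\Q,\ Q[\Omega(\x,D)]>\alpha\}.
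\]
We call $D$ \emph{symmetric} if every sample is equivalent to its rearrangements.
\end{definition}

Given a \emph{center} $\theta$, call a number \emph{low} if it is below $\theta$ and \emph{high} if it is above. Let $E_1,E_2,\dots$ be independent unit exponential variables. For a finite list $\y$ define
\[
S_\y\coloneqq\sum_i(y_i-\theta)E_i,\qquad H_\theta(\y)\coloneqq\PP[S_\y\le0],\qquad K_\theta(\y)\coloneqq H_\theta(\y,0),
\]
where $(\y,t)$ is $\y$ with the entry $t$ appended. We drop $\theta$ when it is fixed. These probabilities do not depend on the order of the entries, nor on entries equal to $\theta$.

\begin{proposition}\label{prop:H}
\begin{enumerate}
\item[(a)] $H$ is continuous at every list with an entry other than $\theta$. If $\y\le\y'$ entrywise, then $H(\y)\ge H(\y')$. The inequality is strict if, in addition, $\y\ne\y'$, $\y$ has a low entry, and $\y'$ has a high entry.
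\item[(b)] If $\z$ has both a low and a high entry, then $S_\z$ has a positive, continuous, log-concave density $f_\z$. Write $f(\z)\coloneqq f_\z(0)$. If $\z=(\y,t)$, then
\begin{equation}\label{eq:delete}
H(\y)=H(\z)+(t-\theta)f(\z).
\end{equation}
\end{enumerate}
\end{proposition}

\begin{proof}
(a) Continuity holds because $S_\y$ has no atoms, and monotonicity is clear. Under the additional conditions, $\{S_\y<0\}$ and $\{S_{\y'}>0\}$ are nonempty open sets covering the open orthant of values of $(E_i)$. The orthant is connected, so they intersect, and $\PP[S_\y<0<S_{\y'}]>0$.

(b) The terms of one low and one high entry sum to a variable with a bounded, positive, continuous density. Convolution preserves these properties and log-concavity. If $\beta\coloneqq t-\theta>0$, then
\[
H(\y)-H(\z)=\PP[S_\y\le0<S_\z]=\EE[e^{S_\y/\beta};\,S_\y\le0]=\beta f_\z(0)
\]
by the convolution formula. The case $t<\theta$ is symmetric, and $t=\theta$ is trivial.
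\end{proof}

\begin{definition}[Gaffke's bound]
Let $\G(\x)\coloneqq\inf\{\theta\ge0:K_\theta(\x)>\alpha\}$, and let $D^*_\alpha$ be the preorder that ranks samples by $\G$.
\end{definition}

Dividing $S_{(\x,0)}$ by $E_1+\dots+E_{n+1}$ shows that $K_\theta(\x)$ is the distribution function, at $\theta$, of a uniform Dirichlet average of $x_1,\dots,x_n,0$. So this is the bound studied in~\cite{blm}. It is symmetric, nondecreasing and positively homogeneous. For $\x\ne\bm0$, the map $\theta\mapsto K_\theta(\x)$ increases continuously and strictly from $0$ to $1$ on $[0,x_{(n)}]$, and $\G(\x)$ is the point where it equals $\alpha$.

\section{Validity}

This section introduces a class of dependent laws under which the validity of Gaffke's bound is immediate, and shows that product laws decompose into them.

\begin{definition}
Let $\theta\ge0$ and $0\le m\le n$. Take lists $a_1,\dots,a_m\in[0,\theta)$ and $b_1,\dots,b_m\in(\theta,\infty)$. At each of $m$ steps, let $a$ and $b$ be the first unused entries of the two lists. Output $b$ with probability $(\theta-a)/(b-a)$, and otherwise output $a$. Only the entry that is output is used up. Finally, output $n-m$ copies of $\theta$. The law of the $n$ outputs is a \emph{merge law with center $\theta$}.
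\end{definition}

Each output has conditional mean $\theta$ given the earlier ones, so all marginal means equal $\theta$.

\begin{proposition}\label{prop:merge}
Let $Q$ be a merge law with center $\theta$, and let $J$ be the number of high outputs. For $1\le j\le m$,
\begin{equation}\label{eq:tail}
Q[J\ge j]=H_\theta(b_1,\dots,b_j,a_1,\dots,a_{m-j+1}).
\end{equation}
Moreover, $Q[K_\theta(\X)\le\alpha]\le\alpha$.
\end{proposition}

\begin{proof}
Process the two lists in parallel, with each entry $t$ taking an independent exponential time of mean $|t-\theta|$. Output the first $m$ entries to finish. By memorylessness this produces $Q$. Now $J\ge j$ exactly when $b_j$ finishes before $a_{m-j+1}$, which gives \eqref{eq:tail}.

When $J=j$, the outputs other than $\theta$ form the list $\x^j\coloneqq(b_1,\dots,b_j,a_1,\dots,a_{m-j})$. Let $j$ be the least index with $K(\x^j)\le\alpha$; if there is none, we are done. Since $K(\x^0)=1$, we have $j\ge1$, and
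\[
Q[K(\X)\le\alpha]\le Q[J\ge j]=H(\x^j,a_{m-j+1})\le H(\x^j,0)\le\alpha.\qedhere
\]
\end{proof}

For $\theta>0$, taking every $a_i=0$ in \eqref{eq:tail} gives two familiar formulas. If all $x_i\ge\theta$, then
\begin{equation}\label{eq:product}
K_\theta(\x)=\prod_i(\theta/x_i).
\end{equation}
If $\x$ has $k$ entries equal to $s>\theta$, $m-k$ zeros, and all other entries equal to $\theta$, then
\begin{equation}\label{eq:binomial}
K_\theta(\x)=\PP[\mathrm{Bin}(m,\theta/s)\ge k].
\end{equation}

\begin{definition}
A \emph{cube} is a set $\prod_{i=1}^m\{a_i,b_i\}$ with $0\le a_i<\theta<b_i$. Its \emph{product law} $P$ has independent coordinates of mean $\theta$. An \emph{edge} joins two vertices that differ in one coordinate, its \emph{direction}. When an edge is used as a list, it stands for $m+1$ numbers: the $m-1$ common coordinates and both values in its direction.

A \emph{chain} $C$ is a path $v_0,\dots,v_m$ from the all-low vertex to the all-high vertex. Let $e_j$ be its edge from $v_{j-1}$ to $v_j$. Its \emph{chain law} is
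\[
\nu_C[v_j]\coloneqq H(e_j)-H(e_{j+1}),\qquad\text{where } H(e_0)\coloneqq1,\quad H(e_{m+1})\coloneqq0.
\]
\end{definition}

Suppose that $C$ raises the coordinates in the order $\sigma_1,\dots,\sigma_m$. By \eqref{eq:tail}, $\nu_C$ is, up to rearrangement, the law of the first $m$ outputs of the merge law with lists $b_{\sigma_1},\dots,b_{\sigma_m}$ and $a_{\sigma_m},\dots,a_{\sigma_1}$.

\begin{theorem}\label{thm:rep}
Every cube has a random chain $C$ such that $P=\EE[\nu_C]$.
\end{theorem}

\begin{proof}
For $m\le1$ there is only one chain, and its law is $P$. We add coordinates one at a time. Fix a chain $C$ in dimension $m\ge1$ and a new coordinate $\{a,b\}$, and let $p\coloneqq(\theta-a)/(b-a)$. It suffices to extend $C$ at random so that the expected chain law is the product of $\nu_C$ and the law with mass $p$ at $b$ and $1-p$ at $a$.

For an edge $e$ of the old cube, set
\begin{equation}\label{eq:integrals}
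\begin{aligned}
I_+(e)&\coloneqq H(e,a)-H(e)=\int_0^\infty \exp\Big(-\frac{s}{\theta-a}\Big)f_e(s)\,ds,\\
I_-(e)&\coloneqq H(e)-H(e,b)=\int_{-\infty}^0\exp\Big(\frac{s}{b-\theta}\Big)f_e(s)\,ds,
\end{aligned}
\end{equation}
and $\varphi(e)\coloneqq I_+(e)/(I_+(e)+I_-(e))\in(0,1)$. Put $\varphi_j\coloneqq\varphi(e_j)$ for $1\le j\le m$, with $\varphi_0\coloneqq0$ and $\varphi_{m+1}\coloneqq1$.

These numbers are nondecreasing. Indeed, for $1\le j<m$ we have $e_j=(v_j,\theta-\gamma)$ and $e_{j+1}=(v_j,\theta+\beta)$ for some $\gamma,\beta>0$. The density $g\coloneqq f_{v_j}$ is positive and log-concave. Hence $f_{e_j}(s)/g(s)=\EE[g(s+\gamma E_1)/g(s)]$ is nonincreasing in $s$, while $f_{e_{j+1}}(s)/g(s)=\EE[g(s-\beta E_1)/g(s)]$ is nondecreasing. So $f_{e_{j+1}}/f_{e_j}$ is nondecreasing, and by \eqref{eq:integrals} the ratio $I_+/I_-$ is at least as large at $e_{j+1}$ as at $e_j$.

We may therefore choose $L\in\{0,\dots,m\}$ with $\PP[L<j]=\varphi_j$. Extend $C$ by raising the new coordinate at $v_L$, and let $\nu$ be the expected law of the extended chain. For $1\le j\le m$, the $\nu$-probability that the old coordinates lie in $\{v_j,\dots,v_m\}$ is
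\[
\varphi_jH(e_j,b)+(1-\varphi_j)H(e_j,a)=H(e_j).
\]
Thus the old coordinates have law $\nu_C$. It remains to show that $\nu[(v_j,b)]=p\,\nu_C[v_j]$.

The extended chain reaches $(v_j,b)$ along $(e_j,b)$ if $L<j$, along $(v_j,a,b)$ if $L=j$, and not at all if $L>j$. With $H(e_0,b)\coloneqq1$ and $H(e_{m+1},b)\coloneqq0$, this gives
\begin{equation}\label{eq:mass}
\nu[(v_j,b)]=\varphi_j\big(H(e_j,b)-H(v_j,a,b)\big)-\varphi_{j+1}\big(H(e_{j+1},b)-H(v_j,a,b)\big).
\end{equation}
We claim that, for $k\in\{j,j+1\}$,
\begin{equation}\label{eq:key}
\varphi_k\big(H(e_k,b)-H(v_j,a,b)\big)=p\big(H(e_k)-H(v_j,a)\big).
\end{equation}
If $1\le k\le m$, write $e_k=(v_j,u)$. Then \eqref{eq:delete} gives
\begin{gather*}
\varphi_k=p\,\frac{f(e_k,a)}{f(e_k,a,b)},\qquad H(e_k,b)-H(v_j,a,b)=(a-u)f(e_k,a,b),\\
H(e_k)-H(v_j,a)=(a-u)f(e_k,a),
\end{gather*}
and \eqref{eq:key} follows. If $k=0$, both sides vanish, since $H(v_0,a)=1$. If $k=m+1$, then \eqref{eq:delete} gives $H(v_m,a,b)=pH(v_m,a)+(1-p)H(v_m,b)$, and $H(v_m,b)=0$. This proves the claim. Substituting it into \eqref{eq:mass} yields $\nu[(v_j,b)]=p(H(e_j)-H(e_{j+1}))$.
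\end{proof}

The random chain depends on the \emph{insertion order} in which coordinates are added, and we may choose that order freely. Let $w(e)$ be the probability that the chain uses the edge $e$. When a coordinate $\{a,b\}$ is added,
\begin{equation}\label{eq:weights}
w(e,b)=w(e)\varphi(e),\qquad w(e,a)=w(e)(1-\varphi(e)).
\end{equation}

\begin{definition}
The \emph{merge model} $\Q_\mrg$ consists of the laws $Q$ for which either $\theta\coloneqq\mu_{\max}[Q]$ is infinite, or $\X\sim Q$ can be coupled with a vector $\Y\succeq\X$ whose order statistics are distributed as under a mixture of merge laws with center $\theta$.
\end{definition}

\begin{theorem}\label{thm:valid}
$\Q_\mrg$ contains all merge laws and all product laws, and $\G$ is $\Q_\mrg$-valid.
\end{theorem}

\begin{proof}
Merge laws belong to $\Q_\mrg$ by definition. Let $Q\in\Q_\ind$ have $\theta\coloneqq\mu_{\max}[Q]<\infty$, and put $Y_i\coloneqq X_i+\theta-\EE X_i$. A law $F$ of mean $\theta$ is a mixture of the point mass at $\theta$ and two-point laws of mean $\theta$ (see, e.g.,~\cite{pinelis}). Explicitly, give weight $F[\{\theta\}]$ to the former, and weight $(b-a)F(da)F(db)/\int(y-\theta)_+F(dy)$ to the pairs $a<\theta<b$. So the law of $\Y$ is a mixture of product laws of cubes, padded with coordinates equal to $\theta$. Apply Theorem~\ref{thm:rep} to each cube, noting that the chain probabilities are continuous in the $a_i$ and $b_i$. This shows that $Q\in\Q_\mrg$.

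Validity is trivial when $\theta\in\{0,\infty\}$. Otherwise $Q[\G(\X)>\theta]\le\PP[K_\theta(\Y)\le\alpha]\le\alpha$ by Proposition~\ref{prop:merge}.
\end{proof}

\section{Optimality Across Orders}

Merge laws also supply a least favorable distribution for each individual sample. This is what removes the order condition.

\begin{proposition}\label{prop:attain}
For every $\x\in\Omega$, $\theta>0$ and $\epsilon>0$, some merge law $Q$ with center $\theta$ has $Q[O(\x)]\ge K_\theta(\x)-\epsilon$.
\end{proposition}

\begin{proof}
Suppose that $\x$ has $k$ high entries and $m-k$ low entries. Let the low list consist of the low entries of $\x$ followed by $k$ zeros. Let the high list consist of the high entries of $\x$ followed by $m-k$ copies of a large number $M$. The output lies in $O(\x)$ when $J=k$. We have $Q[J\ge k]=K_\theta(\x)$: this is \eqref{eq:tail} if $k\ge1$, and both sides are $1$ if $k=0$. Finally, $J>k$ requires an output equal to $M$, which has probability at most $n\theta/M$.
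\end{proof}

\begin{theorem}\label{thm:greatest}
Let $\Q$ be $\Q_\mrg$, or any subclass of it that contains the merge laws.
\begin{enumerate}
\item[(a)] A symmetric statistic $\psi$ is $\Q$-valid if and only if $\psi(\x)\le\G(\x)$ for all $\x\in\Omega$.
\item[(b)] For every symmetric total preorder $D$ and every $\x\in\Omega$,
\[
\mathcal{N}^\alpha(\x;\Q,D)\le\G(\x)=\mathcal{N}^\alpha(\x;\Q,D^*_\alpha).
\]
\end{enumerate}
\end{theorem}

\begin{proof}
If $\theta>\G(\x)$, then $K_\theta(\x)>\alpha$. By Proposition~\ref{prop:attain}, some $Q_\theta\in\Q$ has $\mu_{\max}[Q_\theta]=\theta$ and $Q_\theta[O(\x)]>\alpha$.

(a) If $\psi\le\G$, then $\psi$ is valid by Theorem~\ref{thm:valid}. If $\psi(\x)>\G(\x)$, choose $\theta$ strictly between them. Then $\psi>\theta$ on $O(\x)$, so $\psi$ is not valid under $Q_\theta$.

(b) Since $\Omega(\x,D)\supseteq O(\x)$, the laws $Q_\theta$ give the inequality, in particular for $D=D^*_\alpha$. Conversely, if $Q\in\Q$ has $\mu_{\max}[Q]<\G(\x)$, then $Q[\G(\X)\ge\G(\x)]\le\alpha$ by Theorem~\ref{thm:valid}.
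\end{proof}

For a homogeneous sample $(s,\dots,s)$ and $\theta<s$, the law in Proposition~\ref{prop:attain} is i.i.d.\ on $\{0,s\}$. Every sample is $D^*_\alpha$-equivalent to a homogeneous one. So the equality in (b) holds for every subclass of $\Q_\mrg$ containing the i.i.d.\ laws on the sets $\{0,s\}$, which includes the main theorem of~\cite{blm} and its corollary for submodels.

\begin{remark}
The necessity in (a) uses only merge laws. Suppose that $\psi$, symmetric or not, is valid whenever the conditional means $\EE[X_i\mid X_1,\dots,X_{i-1}]$ equal a common constant, as is the case for betting bounds~\cite{wsr}. The same argument gives $\min_{\z\in O(\x)}\psi(\z)\le\G(\x)$ for every $\x$.
\end{remark}

\section{Slack for Two-point Marginals}

We now return to independent observations. This section shows that a law which puts mass near a borderline sample must leave a proportional part of its error probability unused, unless that sample lies in one of the following sets.

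\begin{definition}
The sets of \emph{rigid samples} for the two models are
\begin{align*}
\cS_\iid&\coloneqq\{\x: x_i\in\{0,x_{(n)}\}\text{ for all }i\},\\
\cS_\ind&\coloneqq\{\x:x_{(1)}\ge\G(\x)\}\cup\{\x: x_i\in\{0,\G(\x),x_{(n)}\}\text{ for all }i\}.
\end{align*}
\end{definition}

Both sets are invariant under rearrangement and scaling. For the rest of this section take $\theta=1$. Fix $\tau>1$ with $K(\tau,0,\dots,0)<\alpha$, so that $\{K\ge\alpha\}\subseteq[0,\tau]^n$. The set $B\coloneqq\{K=\alpha\}=\{\G=1\}$ is compact, each of its points has a high entry, and it meets $\cS_\ind$ and $\cS_\iid$ in closed sets.

Let $T\coloneqq[0,1]\times[1,\tau]$. For $t=(a,b)\in T$, let $F_t$ be the law of mean one on $\{a,b\}$; it is the point mass at $1$ if $a=1$ or $b=1$. For $\bt\in T^n$ let $P_\bt\coloneqq\bigotimes_iF_{t_i}$, which is weakly continuous in $\bt$. We treat $P_\bt$ as the product law of a cube, carrying along the constant coordinates, which do not affect $H$.

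Let $U$ be a nonempty upward closed set of vertices that omits the all-low vertex. An edge \emph{enters} $U$ if only its upper end is in $U$. Each chain $C$ has exactly one entering edge $e$. If $e$ has upper end $v$ and direction $i$, then
\begin{equation}\label{eq:enter}
\nu_C[U]=H(e)=H(v,a_i)\le K(v).
\end{equation}
If coordinate $i$ of $v$ is high and coordinate $l$ is low, we write $v^{-i}$, $v^{+l}$ and $v^{-i+l}$ for the vertices obtained by lowering $i$, raising $l$, or doing both. Strict inequalities between values of $H$ or $K$ below come from Proposition~\ref{prop:H}(a).

\begin{proposition}\label{prop:equality}
If the product law of a cube satisfies $P[K\le\alpha]=\alpha$, then every $a_i$ is zero, and either the $b_i$ are all equal or $\prod_ib_i=1/\alpha$.
\end{proposition}

\begin{proof}
Let $U$ be the set of vertices with $K\le\alpha$. By \eqref{eq:weights}, any given edge has $w(e)>0$ if its direction is inserted first. So Theorem~\ref{thm:rep} and \eqref{eq:enter} force $H(e)=\alpha$ for every entering edge. Hence its upper end has $K=\alpha$, and its direction $i$ has $a_i=0$.

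Let $v$ be the upper end of an entering edge. For each high coordinate $i$ of $v$ we have $K(v^{-i})>\alpha$, so the edge from $v^{-i}$ to $v$ enters $U$, and $a_i=0$. If $v$ is the all-high vertex, then $U=\{v\}$ and $\alpha=\prod_i(1/b_i)$.

Otherwise take any high coordinate $i$ and any low coordinate $l$ of $v$. Since $K(v^{+l})<\alpha$, the edge from $v^{-i+l}$ to $v^{+l}$ does not enter $U$, so $v^{-i+l}\in U$. Then the edge from $v^{-i}$ to $v^{-i+l}$ enters $U$. It follows that $a_l=0$ and $K(v^{-i+l})=\alpha=K(v)$. These two lists differ only in having $b_l$ in place of $b_i$, so $b_l=b_i$.
\end{proof}

\begin{proposition}\label{prop:phi}
For each $\rho>0$ there is $c>0$ with the following property. Suppose that an edge $e$ has at most $n$ entries, all in $[0,\tau]$, of which one is at most $1-\rho$ and one is at least $1+\rho$. Then for any new coordinate with $0\le a<1<b\le\tau$ and $p=(1-a)/(b-a)$,
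\[
\varphi(e)\ge cp\qquad\text{and}\qquad1-\varphi(e)\ge c(1-p).
\]
\end{proposition}

\begin{proof}
Constants here are positive and depend only on $\rho$, $n$ and $\tau$. Write $S_e=V+W$, where $V$ collects the two distinguished entries. The density of $V$ is at most $1/(2\rho)$ and is at least a constant on $[-2,2]$. Also $\PP[|W|\le1]\ge\PP[\tau(E_1+\dots+E_n)\le1]$. So $f_e$ is bounded above by a constant, and below by a constant on $[-1,1]$. By \eqref{eq:integrals}, $I_+(e)$ and $I_-(e)$ are then within constant factors of $1-a$ and $b-1$, respectively.
\end{proof}

\begin{definition}
For $\delta>0$, the \emph{slack} of $\bt\in T^n$ is
\[
\ell_\delta(\bt)\coloneqq\max\,\EE\big[(\alpha-\nu_C[K\le\alpha+\delta])_+\big],
\]
where $C$ is the random chain of $P_\bt$ and the maximum is over insertion orders. For $Z\subseteq B$, let $Z^\delta$ be the set of samples within distance $\delta$ of $Z$ at which $K\le\alpha+\delta$.
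\end{definition}

\begin{proposition}\label{prop:ind}
For every compact $Z\subseteq B\setminus\cS_\ind$ and all sufficiently small $\delta>0$, we have $\ell_\delta(\bt)\ge\delta P_\bt[Z^\delta]$ for all $\bt\in T^n$.
\end{proposition}

\begin{proof}
Suppose that the inequality fails along a sequence $\delta\to0$, for laws $P=P_\bt$ depending on $\delta$. Let $U$ be the set of vertices with $K\le\alpha+\delta$. Let $v$ be a vertex in $Z^\delta$ of greatest mass, so that
\begin{equation}\label{eq:contra}
\ell_\delta(\bt)<2^n\delta P[v].
\end{equation}
Pass to a subsequence along which $a_i\to\bar a_i$, $b_i\to\bar b_i$ and $v\to\x\in Z$. We may also assume that the set of constant coordinates is fixed, and that $v$ and $U$ are fixed as patterns of high and low coordinates.

Since $\x\notin\cS_\ind$, it has a low entry $x_l$, and we can choose $l$ so that either $x_l>0$ or $\x$ has two distinct high entries. Below, $i$ ranges over the coordinates with $x_i>1$. For each of them,
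\[
\lim K(v^{-i})>\alpha>\lim K(v^{+l}),
\]
so $v^{-i}\notin U$ and $v^{+l}\in U$. We find an entering edge $e$ with $\lim H(e)<\alpha$.

\emph{Case 1: $\bar a_i>0$ for some $i$.} Let $e$ join $v^{-i}$ to $v$. Then $\lim H(e)=H(\x,\bar a_i)<H(\x,0)=\alpha$.

\emph{Case 2: $\bar a_i=0$ for all $i$, and $v^{-i+l}\notin U$ for some $i$.} Let $e$ join $v^{-i+l}$ to $v^{+l}$. Then $\lim H(e)\le\lim K(v^{+l})<\alpha$.

\emph{Case 3: $\bar a_i=0$ and $v^{-i+l}\in U$ for all $i$.} The edge $e^i=(v^{-i+l},a_l)$ from $v^{-i}$ to $v^{-i+l}$ enters $U$. Its list tends to a rearrangement of $(\x^i,0)$, where $\x^i$ is $\x$ with $x_i$ replaced by $\bar b_l$. Hence
\begin{equation}\label{eq:case3}
K(\x^i)=\lim H(v^{-i+l},a_l)\le\lim H(v^{-i+l},0)\le\alpha=K(\x).
\end{equation}
This forces $\bar b_l\ge x_i$ for every $i$. If $x_l>0$, the first inequality in \eqref{eq:case3} is strict, and we take $e=e^i$ for any $i$. Otherwise choose $i$ with $1<x_i<x_{(n)}$. Then $\bar b_l>x_i$, so $K(\x^i)<\alpha$, and we take $e=e^i$.

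Next we bound $w(e)$ from below, inserting $i$ and $l$ first. Write $c$ for positive constants that do not depend on $\delta$. In the square formed by these two coordinates, the chain uses the projection of $e$ exactly when it passes through the projection of $v$ (Case~1) or of $v^{-i+l}$ (Cases~2 and~3). By Theorem~\ref{thm:rep}, the probability of passing through a vertex is at least the mass of that vertex. In Cases~2 and~3 this mass is at least $(b_i-1)(1-a_l)/\tau^2\ge c$. So in every case the projection of $e$ has weight at least $cF_{t_i}[v_i]F_{t_l}[v_l]$.

That projection has one entry with limit below $1$ and one with limit above $1$. These are $a_l,b_i$ in Case~1, $a_i,b_i$ in Case~2, and $a_l,b_l$ in Case~3. Proposition~\ref{prop:phi} therefore applies to all later insertions with a fixed $\rho$. Since $e$ agrees with $v$ in the remaining coordinates, \eqref{eq:weights} gives $w(e)\ge cP[v]$. Thus
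\[
\ell_\delta(\bt)\ge w(e)(\alpha-H(e))\ge cP[v]
\]
for small $\delta$, contradicting \eqref{eq:contra}.
\end{proof}

For a probability measure $\xi$ on $T$, let $Q_\xi\coloneqq\int P_\bt\,\xi^{\otimes n}(d\bt)$. By the two-point decomposition in the proof of Theorem~\ref{thm:valid}, every i.i.d.\ law on $[0,\tau]^n$ with mean one has this form.

\begin{proposition}\label{prop:iid}
For every compact $Z\subseteq B\setminus\cS_\iid$ and all sufficiently small $\delta>0$, we have $\int\ell_\delta\,d\xi^{\otimes n}\ge\delta Q_\xi[Z^\delta]$ for all $\xi$.
\end{proposition}

\begin{proof}
We use two facts. By Theorem~\ref{thm:rep}, $\ell_\delta(\bt)\ge\alpha-P_\bt[K\le\alpha+\delta]$. By the portmanteau theorem, if $\delta\to0$ and $Q_\delta\to Q$ weakly, then
\begin{equation}\label{eq:usc}
\limsup Q_\delta[K\le\alpha+\delta]\le Q[K\le\alpha].
\end{equation}

Suppose that the claim fails for measures $\xi_\delta$ along a sequence $\delta\to0$. We may assume that $\xi_\delta\to\xi$ weakly. Then $Q_{\xi_\delta}[K\le\alpha+\delta]\ge\alpha-\delta$, so $Q_\xi[K\le\alpha]\ge\alpha$. The function $h(\bt)\coloneqq P_\bt[K\le\alpha]$ is upper semicontinuous, and it is at most $\alpha$ by Theorem~\ref{thm:rep} and \eqref{eq:enter}. Hence $h=\alpha$ on $(\operatorname{supp}\xi)^n$. Fix $t_0\in\operatorname{supp}\xi$. Applying Proposition~\ref{prop:equality} to $(t_0,\dots,t_0)$ shows that $t_0=(0,b)$ with $b>1$, and so
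\[
\alpha=\PP[\mathrm{Bin}(n,1/b)\ge k]\quad\text{for some }1\le k\le n.
\]

We claim that $h(t,t_0,\dots,t_0)<\alpha$ for every $t\ne t_0$. If $F_t$ is the point mass at $1$, this value is an upper tail probability of $\mathrm{Bin}(n-1,1/b)$. It cannot equal $\alpha$, because
\[
\PP[\mathrm{Bin}(n-1,1/b)\ge k]<\alpha<\PP[\mathrm{Bin}(n-1,1/b)\ge k-1].
\]
Otherwise, by Proposition~\ref{prop:equality}, equality would require $t=(0,b')$ with $b'>1$ and $\alpha=1/(b'b^{n-1})$. If $k=n$, this gives $t=t_0$. If $k<n$, it contradicts $\alpha\ge b^{-(n-1)}$. The claim follows, and it shows that $\xi$ is the point mass at $t_0$.

The compact set $Z$ is disjoint from $\{0,b\}^n$. So there is $\rho>0$ such that, for small $\delta$, every point of $Z^\delta$ has an entry at distance at least $\rho$ from $\{0,b\}$. With $T_1\coloneqq\{t\in T:\|t-t_0\|\ge\rho\}$, this gives
\[
Q_{\xi_\delta}[Z^\delta]\le n\,\xi_\delta[T_1].
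\]
By the claim, \eqref{eq:usc} and the compactness of $T_1$, there are $c>0$ and a neighborhood $T_0$ of $t_0$ such that $P_\bt[K\le\alpha+\delta]\le\alpha-c$ on $T_1\times T_0^{n-1}$ for all small $\delta$. Therefore
\[
\int\ell_\delta\,d\xi_\delta^{\otimes n}\ge c\,\xi_\delta[T_1]\,\xi_\delta[T_0]^{n-1}\ge\frac cn\,\xi_\delta[T_0]^{n-1}\,Q_{\xi_\delta}[Z^\delta].
\]
Since $\xi_\delta[T_0]\to1$, this contradicts the choice of $\xi_\delta$.
\end{proof}

\section{Gaffke's Bound Under Independence}

We can now identify every sample at which Gaffke's bound can be raised without being lowered elsewhere.

\begin{theorem}\label{thm:rigid}
Let $(\Q,\cS)$ be either $(\Q_\ind,\cS_\ind)$ or $(\Q_\iid,\cS_\iid)$.
\begin{enumerate}
\item[(a)] Every symmetric $\Q$-valid statistic $\psi\ge\G$ equals $\G$ on $\cS$.
\item[(b)] There is a symmetric, nondecreasing, positively homogeneous, $\Q$-valid statistic $\psi^*\ge\G$ such that $\psi^*(\x)>\G(\x)$ for every $\x\notin\cS$.
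\end{enumerate}
\end{theorem}

\begin{proof}
(a) The point mass at $\bm0$ forces $\psi(\bm0)=0$. Let $\x\in\cS$ be nonzero, put $g\coloneqq\G(\x)$ and $s\coloneqq x_{(n)}>g$, and suppose that $\psi(\x)>g$.

Assume first that $\x$ has $k$ entries equal to $s$, $m-k$ zeros, and $n-m$ entries equal to $g$. For $k\le j\le m$, let $\x^j$ be obtained by changing $j-k$ of the zeros to $s$. Then $\psi(\x^j)>g$: by assumption if $j=k$, and because $\G(\x^j)>g$ if $j>k$. Choose $\theta\in(g,s)$ below all these values. Let $n-m$ observations equal $g$, and let the others be i.i.d.\ on $\{0,s\}$ with mean $\theta$. By symmetry and \eqref{eq:binomial}, $\psi$ exceeds $\mu_{\max}=\theta$ with probability at least
\[
\PP[\mathrm{Bin}(m,\theta/s)\ge k]>\PP[\mathrm{Bin}(m,g/s)\ge k]=\alpha.
\]
This contradicts validity. The law used is i.i.d.\ when $m=n$, so $\cS_\iid$ is covered.

It remains to treat $x_{(1)}\ge g$ in the product model. Choose $\theta\in(g,\psi(\x))$. Independently, let $X_i$ equal $x_i$ with probability $\min\{1,\theta/x_i\}$, and $0$ otherwise. Then $\mu_{\max}\le\theta$, while $\PP[\X=\x]>\prod_i(g/x_i)=\alpha$ by \eqref{eq:product}. This is again a contradiction.

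(b) We work with center $1$, and begin by fixing constants. On the compact set $B$ we have $H<K=\alpha$. By continuity and compactness there is $c_0\in(0,1-\alpha)$ such that
\begin{equation}\label{eq:c0}
\alpha\le K(\z)\le\alpha+c_0\quad\Longrightarrow\quad H(\z)\le\alpha-c_0.
\end{equation}
Let $Z_k$ be the set of points of $B$ at distance at least $1/k$ from $B\cap\cS$. These sets are compact and symmetric, and their union is $B\setminus\cS$. Choose $1\ge\delta_1\ge\delta_2\ge\dots>0$ so that the conclusion of Proposition~\ref{prop:ind} or~\ref{prop:iid}, according to the model, holds for $Z_k$ and $\delta_k$. Let $(\lambda_k)$ be the probability weights with $\lambda_{k+1}=\lambda_k\delta_k/4$, and put $\eta_k\coloneqq c_0\lambda_k\delta_k/2$. Then
\begin{equation}\label{eq:lambda}
\frac{\eta_j}{c_0}+\sum_{k>j}\lambda_k\le\lambda_j\delta_j\qquad\text{for all }j.
\end{equation}

For $\epsilon_k\in(0,1)$ define
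\[
A_k\coloneqq\{\z:K(\z)>\alpha\text{ and }\z\succeq(1-\epsilon_k)\x\text{ for some }\x\in Z_k\}\subseteq[0,\tau]^n.
\]
As $\epsilon_k\to0$, any limit $\z$ of points of $A_k$ satisfies $\z\succeq\x$ and $K(\z)\ge K(\x)$ for some $\x\in Z_k$. By strict monotonicity, $\z$ is a rearrangement of $\x$, so $\z\in Z_k$. We may thus fix $\epsilon_k$ so small that $A_k\subseteq Z_k^{\delta_k}$ and $K\le\alpha+\eta_k$ on $A_k$. Now set
\[
\psi^*(\z)\coloneqq\max\Big\{\G(\z),\ \sup_{k\ge1}\ \sup_{\x\in Z_k}\ \frac1{1-\epsilon_k}\min_{i:\,x_{(i)}>0}\frac{z_{(i)}}{x_{(i)}}\Big\}.
\]
The second term is a supremum of continuous functions, so $\psi^*$ is Borel. It is symmetric, nondecreasing and positively homogeneous. If $\z\notin\cS$, then $\z/\G(\z)$ lies in some $Z_k$, and $\psi^*(\z)\ge\G(\z)/(1-\epsilon_k)>\G(\z)$.

It remains to prove validity. The set $R\coloneqq\{K\le\alpha\}\cup\bigcup_kA_k$ is upward closed and contains $\{\psi^*>1\}$. The cases $\mu_{\max}\in\{0,\infty\}$ are trivial, so by homogeneity it suffices to show that $Q[R]\le\alpha$ when $Q\in\Q$ and $\mu_{\max}[Q]=1$. Replacing each $X_i$ by $\min\{X_i,\tau\}$ does not change the event $\{\X\in R\}$. Mixing each marginal with the point mass at $\tau$, to bring its mean up to one, can only increase $Q[R]$. Both steps preserve the model. We may therefore assume that $Q$ is a mixture of the laws $P_\bt$, with $Q=Q_\xi$ in the i.i.d.\ case.

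Consider any chain $C$ with $\nu_C[R]>\alpha$. Its all-low vertex has $K=1$ and so lies outside $R$. Let $e$ be its edge entering $R$, with upper end $v$. By \eqref{eq:enter}, $K(v)\ge H(e)>\alpha$. So $v\in A_j$ for some $j$, and $\nu_C[R]-\alpha\le\eta_j$. The next edge of $C$, if there is one, is $v$ with a high entry appended. Hence $\nu_C[v]\ge H(e)-H(v)\ge c_0$ by \eqref{eq:c0}. This shows that every chain satisfies
\[
(\nu_C[R]-\alpha)_+\le\sum_j\frac{\eta_j}{c_0}\,\nu_C[A_j].
\]
Also, $R\subseteq\{K\le\alpha+\delta_k\}\cup\bigcup_{j<k}A_j$ for each $k$, because $\eta_j\le\delta_k$ when $j\ge k$. So every chain satisfies
\[
(\alpha-\nu_C[R])_+\ge(\alpha-\nu_C[K\le\alpha+\delta_k])_+-\sum_{j<k}\nu_C[A_j].
\]
Subtract the second inequality from the first. Average over the random chain of $P_\bt$, using an insertion order that attains $\ell_{\delta_k}(\bt)$, and then average over $\bt$. With $q_j\coloneqq Q[A_j]$, Theorem~\ref{thm:rep} and the choice of $\delta_k$ give
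\[
Q[R]-\alpha\le\sum_j\frac{\eta_j}{c_0}\,q_j+\sum_{j<k}q_j-\delta_kq_k\qquad\text{for every }k.
\]
Finally, average over $k$ with the weights $\lambda_k$. By \eqref{eq:lambda},
\[
Q[R]-\alpha\le\sum_jq_j\Big(\frac{\eta_j}{c_0}+\sum_{k>j}\lambda_k-\lambda_j\delta_j\Big)\le0.\qedhere
\]
\end{proof}

\begin{remark}
The answer for independent observations with a common mean is also $\cS_\ind$. Any product law with finite $\mu_{\max}$ can be given that common mean by moving an arbitrarily small mass in each marginal to a distant point. So the common-mean model and $\Q_\ind$ have the same valid statistics.
\end{remark}

\section{Conclusion}

Independent samples with a common mean are, up to rearrangement, exact mixtures of merge laws. On the model that these laws generate, Gaffke's bound is the greatest valid symmetric LCB, whatever order a competitor induces. Over product laws and over i.i.d.\ laws, the same decomposition identifies all samples at which a symmetric dominating bound can improve on it. The constants in our improved bounds come from compactness, so we have not quantified the gain, and we do not claim that these bounds are admissible.

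\section{Disclosure}

This paper was written by an AI system. The proofs use no numerical computation.

\end{document}
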